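# A Dimension-Free Bernstein–von Mises Theorem for Bagged Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging posteriors over bootstrap datasets ("BayesBag") makes inference from a misspecified model more reproducible. The Bernstein–von Mises theorem of Huggins and Miller explains this when the parameter dimension is fixed, although the need for bagging is greatest in high dimensions. We prove a Bernstein–von Mises theorem that places no restriction on the dimension. For smooth log-concave models, every prespecified low-dimensional marginal of the bagged posterior is within total variation distance $N^{-1/4}$ of a normal law, up to logarithmic factors, where $N$ is the sample size. The posterior need not concentrate, and covariates need not be Gaussian or have independent coordinates. We deduce the exact worst-case asymptotic probability that credible intervals from independent datasets overlap. Bootstrap sizes up to $N\log 3$ guarantee overlap at the nominal level, while the fixed-dimensional threshold $2N$ does not. For general models of fixed dimension, we weaken the known hypotheses and show that convergence in total variation is equivalent to consistency.

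**Keywords:** Bagging; Bernstein–von Mises theorem; Bootstrap; High dimensions; Model misspecification; Overlap probability.

## 1 Introduction

When a Bayesian model is wrong, two datasets from the same population can produce posteriors that contradict each other. One remedy is to bag the posterior (Bühlmann, 2014). Given data $X=(X_1,\dots,X_N)$, draw $X^*=(X_1^*,\dots,X_M^*)$ from $X$ with replacement. The *bagged posterior* is
$$\Pi_N^*=\mathbb E\{\Pi(\cdot\mid X^*)\mid X\},$$
where $\Pi(\cdot\mid X^*)$ is the standard posterior. We write $\vartheta^*$ for a draw from $\Pi(\cdot\mid X^*)$, so that $\vartheta^*\mid X\sim\Pi^*_N$.

The main theorem of Huggins and Miller (2023, Theorem 4.1) concerns a regular model of fixed dimension $D$, with $M/N\to c\in(0,\infty)$. Assuming that the bootstrap posteriors concentrate at the parametric rate, it states that
$$N^{1/2}(\vartheta^*-\theta_\circ)-\Delta_N\mid X\ \Rightarrow\ \mathcal N\big(0,\,(J_\circ^{-1}+J_\circ^{-1}I_\circ J_\circ^{-1})/c\big).\tag{1}$$
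Here $\theta_\circ$ is the Kullback–Leibler optimal parameter, $J_\circ$ is the negative Hessian of the expected log-likelihood, $I_\circ$ is the covariance of the score $\dot\ell_\circ$, and $\Delta_N=N^{-1/2}J_\circ^{-1}\sum_n\dot\ell_\circ(X_n)$. It follows that bagged $1-\alpha$ credible intervals from independent datasets overlap with asymptotic probability at least $1-\alpha$ when $c\le2$. Their experiments indicate that bagging matters most when $D$ is comparable to $N$. In growing dimension, however, their guarantees for the bagged posterior cover only the Gaussian location model with Gaussian data.

Our main result, Theorem 2, is a finite-sample normal approximation in total variation whose error does not depend on $D$. It applies, for example, to misspecified logistic regression with a Gaussian prior when $D$ is proportional to $N$ or exponentially large in $N$. It also changes the advice on choosing $M$: in the overlap bound, $c$ must be replaced by $e^c-1$, and this is sharp. Theorem 2 requires more smoothness and lighter tails than (1), as well as log-concavity. We therefore also prove Theorem 5, which strengthens (1) in fixed dimension without these requirements.

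Subsequent work has obtained limits with the same two-term covariance for bagged variational posteriors (Fan et al., 2025) and bagged martingale posteriors (Wang, Fong and Frazier, 2026). For the standard posterior with $D$ proportional to $N$, Sáenz and Sur (2026) identify the limits of coordinate marginals under an i.i.d. Gaussian design. We know of no earlier normal approximation for a bagged regression posterior in this regime.

Section 2 explains the obstacles to extending (1) and states our assumptions. Section 3 gives the overlap bound, and Section 4 gives the normal approximations. Section 5 discusses related work and limitations. The proofs are in Appendix A.

## 2 Motivation

### 2.1 What survives in high dimensions

The limit (1) rests on a quadratic expansion of the log-likelihood near $\theta_\circ$. In a regression with $D\asymp N$, each linear predictor retains posterior uncertainty of order one, so this expansion is unavailable. Each observation also has leverage of order one, so drawing it twice does not double its influence.

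What survives is the decomposition into Bayesian and frequentist uncertainty emphasized by Huggins and Miller. For a deterministic matrix $A\in\mathbb R^{k\times D}$, let $m(X)=\mathbb E(A\vartheta^*\mid X)$ and define
$$S_1=\mathbb E\operatorname{cov}(A\vartheta^*\mid X^*),\qquad S_2=\mathbb E\operatorname{cov}\{\mathbb E(A\vartheta^*\mid X^*)\mid X\},\qquad S=S_1+S_2.$$
The deterministic matrices $S_1$ and $S_2$ will replace the two terms in (1).

### 2.2 The concentration condition

Even in fixed dimension, the concentration hypothesis behind (1) needs care. Condition (v) of Huggins and Miller requires that, almost surely, $\Pi_N^*(|\theta-\theta_\circ|>C_NM^{-1/2})\to0$ for every $C_N\to\infty$. They state (1) almost surely as well. With $C_N=(\log\log N)^{1/4}$, the two statements force $\Delta_N=O(C_N)$ almost surely. This contradicts the law of the iterated logarithm unless $I_\circ=0$.

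Their theorem should therefore be read in probability. Theorem 2 gives an almost sure result with no concentration hypothesis, and Theorem 5 identifies the exact hypothesis needed in probability.

### 2.3 Assumptions

Let $X_1,X_2,\dots$ be i.i.d. from $P_\circ$, and let $N\ge3$. For $\theta\in\mathbb R^D$, write $\phi_x(\theta)=-\ell_\theta(x)$ for the negative log-likelihood, and let the prior density be proportional to $e^{-V}$. The dimension, model, prior and $P_\circ$ may all depend on $N$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, and $\|\cdot\|_p$ for $L^p$ norms.

Fix $L\ge2$, $\gamma\in[0,1)$ and a point $\theta_c$, which need not be optimal in any sense. Let $\eta(x)\ge0$ and the positive semidefinite matrix $B(x)$ be measurable, and put $|v|_x=(v^\top B(x)v)^{1/2}$.

**(A1)** Each $\phi_x$ is convex and $C^3$. For all $\theta$, all vectors and $q=2,3$,
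$$|\nabla\phi_x(\theta_c)\cdot v|\le\eta(x)|v|_x,\qquad|\nabla^q\phi_x(\theta)[v_1,\dots,v_q]|\le|v_1|_x\cdots|v_q|_x.$$

**(A2)** The variables $\eta(X_1)$, $\operatorname{tr}B(X_1)/N$ and $|v|_{X_1}$, for each unit vector $v$, have $L^p$ norm at most $Lp^L$ for all $p\ge2$.

**(A3)** $V$ is $C^3$, $\nabla^2V\succeq N^{-L}I$, and $|\nabla V(\theta_c)|$, $\|\nabla^2V\|$ and $\|\nabla^3V\|$ are at most $LN$. Either the prior is Gaussian or $D\le LN$.

**(A4)** With probability at least $1-L\exp(-N^{1/L})$,
$$\nabla^2V(\theta)+\sum_{n\le\gamma N}\nabla^2\phi_{X_n}(\theta)\succeq(N/L)I\quad\text{for all }\theta.$$

**(A5)** $M\le LN$ and $1-e^{-M/N}\ge\gamma+1/L$.

The matrix $B(x)$ is a directional version of the usual Lipschitz envelope. In a regression with covariate $z$, it is a multiple of $zz^\top$. Assumption (A4) plays the role of invertibility of $J_\circ$. The curvature may come from the prior, in which case we take $\gamma=0$, or from the data.

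## 3 Overlap probability in arbitrary dimension

Take $k=1$ and $A=u^\top\ne0$, and let $S_0=\operatorname{var}m(X)$. Let $p^*(\mathrm{overlap})$ be the probability that the equal-tailed $1-\alpha$ bagged credible intervals for $u^\top\theta$ from two independent datasets intersect. Let $W\sim\mathcal N(0,1)$ and $\mathbb P(|W|>z_{\alpha/2})=\alpha$.

**Theorem 1.** *Fix $\alpha\in(0,1)$. Consider a sequence of problems satisfying (A1)–(A5) with the same $L$, where $N\to\infty$ and $M/N\to c$. Then, with $S/0=\infty$,*
$$p^*(\mathrm{overlap})=\mathbb P\Big(|W|\le z_{\alpha/2}\sqrt{2S/S_0}\Big)+o(1),\tag{2}$$
*and*
$$\liminf_{N\to\infty}p^*(\mathrm{overlap})\ge\mathbb P\Big(|W|\le z_{\alpha/2}\sqrt{2/(e^c-1)}\Big).\tag{3}$$
*For every $c>0$ and $\alpha$, the right side of (3) is the infimum of the left side over all $L$ and all such sequences.*

The bound (3) is at least $1-\alpha$ exactly when $c\le\log3\approx1.099$. The default $M=N$ therefore meets the overlap criterion $(1-\alpha)^2$ of Huggins and Miller in every dimension. For 95% intervals, the limiting overlap probability is at least $0.965$.

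In fixed dimension, their bound has $2/c$ in place of $2/(e^c-1)$ and permits $M=2N$. By Theorem 1, that choice can give overlap probability near $0.73$, far below $0.95^2$. For every $c>\log3$, the criterion can fail once $\alpha$ is small enough. The extremal example is a random-intercept model in which repeated copies of an observation share one random effect.

## 4 Normality of the bagged posterior

### 4.1 Arbitrary dimension

**Theorem 2.** *Assume (A1)–(A5), and let $A\in\mathbb R^{k\times D}$ have rank $k\le L$. Put*
$$\delta_N=d_{\rm TV}\big(\operatorname{Law}(A\vartheta^*\mid X),\ \mathcal N(m(X),\,S_1+S_2)\big).$$
*There is a constant $C$, depending only on $L$, such that*
$$\|\delta_N\|_p\le C(p+\log N)^CN^{-1/4}\qquad\text{for all }p\ge2.\tag{4}$$
*In particular, after enlarging $C$, we have $\delta_N\le C(\log N)^CN^{-1/4}$ with probability at least $1-N^{-2}$. Hence $\delta_N\to0$ almost surely along any sequence of problems with the same $L$.*

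The theorem holds for every $A$, including directions aligned with the signal. For bounded $D$, one can take $A=I$ and approximate the whole bagged posterior.

**Corollary 3.** *Let $X_n=(Y_n,Z_n)$ and $\phi_{(y,z)}(\theta)=\psi(y,z^\top\theta)$, where $\psi(y,\cdot)$ is convex and $C^3$ with $|\psi''|,|\psi'''|\le L_0$. Suppose that $\psi'(Y_1,0)$ and $v^\top Z_1$, for each unit vector $v$, have $L^p$ norm at most $L_0p^{L_0}$ for all $p\ge2$. Use the prior $\mathcal N(0,\sigma_0^2I/D)$, and let $\sigma_0^2$ and $M/N$ lie in $[1/L_0,L_0]$. Then (A1)–(A5) hold after rescaling $\theta$, with $L$ depending only on $L_0$, in each of these cases:*

1. *$D\ge N/L_0$;*
2. *$D\ge1$ is arbitrary, $\psi''\ge1/L_0$ and $\mathbb EZ_1Z_1^\top\succeq I/L_0$.*

The first case includes logistic regression. The second includes linear regression with fixed model variance, for every pair $(N,D)$. Apart from the tail bound, nothing is assumed about the law of $Y_1$ given $Z_1$.

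When the likelihood is curved only locally, concentration on a ball of fixed radius is enough.

**Corollary 4.** *Let $D\le LN$, and assume the hypotheses of Theorem 2 with (A4) required only for $|\theta-\theta_c|\le2/L$. Then there are a statistic $\tilde m(X)$, a deterministic matrix $\tilde S$ and a variable $\tilde\delta_N$ satisfying (4) such that*
$$d_{\rm TV}\big(\operatorname{Law}(A\vartheta^*\mid X),\ \mathcal N(\tilde m(X),\tilde S)\big)\le\tilde\delta_N+\Pi_N^*(|\theta-\theta_c|>1/L).$$

### 4.2 Fixed dimension

We now drop (A1)–(A5). Fix $P_\circ$, a model on an open set $\Theta\subseteq\mathbb R^D$, and a prior for which the bootstrap posteriors are well defined.

**Theorem 5.** *Assume that:*

1. *$\ell_\theta(x)$ is jointly measurable, and is differentiable at $\theta_\circ$ for $P_\circ$-almost every $x$;*
2. *$|\ell_\theta-\ell_{\theta'}|\le m_\circ|\theta-\theta'|$ for $\theta,\theta'$ near $\theta_\circ$, where $P_\circ m_\circ^2<\infty$;*
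3. *$-P_\circ(\ell_\theta-\ell_{\theta_\circ})=\frac12(\theta-\theta_\circ)^\top J_\circ(\theta-\theta_\circ)+o(|\theta-\theta_\circ|^2)$, with $J_\circ$ positive definite;*
4. *the prior has a density that is continuous and positive at $\theta_\circ$.*

*Let $M\to\infty$ with $M=O(N)$. Then*
$$d_{\rm TV}\Big(\Pi_N^*,\ \mathcal N\big(\theta_\circ+N^{-1/2}\Delta_N,\ (J_\circ^{-1}+J_\circ^{-1}I_\circ J_\circ^{-1})/M\big)\Big)\to0$$
*in probability if and only if $\Pi_N^*(|\theta-\theta_\circ|>r)\to0$ in probability for every $r>0$.*

Compared with the theorem of Huggins and Miller, this gives total variation convergence, uses two moments in place of $2+\delta$, and allows $M/N\to0$. Concentration at the parametric rate becomes a conclusion. The condition on the prior is implicit in their use of Kleijn and van der Vaart (2012).

## 5 Discussion

### 5.1 Posteriors and the bootstrap in high dimensions

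Approximations based on a quadratic expansion, such as that of Panov and Spokoiny (2015), need the dimension to be small relative to $N$. Lee, Deb and Mukherjee (2025) prove central limit theorems for posterior projections in linear regression with weak signals. Sáenz and Sur (2026) use leave-one-out posteriors, as we do. They allow non-Gaussian product priors that vary on the scale of the posterior and obtain non-Gaussian limits. Our bound on $\nabla^3V$ excludes such priors.

For point estimators with $D\asymp N$, El Karoui and Purdom (2018) and Clarté et al. (2024) show that bootstrap variance estimates can be badly calibrated, and Koriyama et al. (2024) compute the risk of subsample ensembles. Theorem 1 determines how overconfident the bagged posterior can be within our class.

### 5.2 Sources of the method

We use the Helffer–Sjöstrand covariance representation in its semigroup form (see Bakry, Gentil and Ledoux, 2014). The principle that small second-order influences imply normality is due to Chatterjee (2008, 2009). The variance comparison uses the Hoeffding decomposition as in Efron and Stein (1981). The odds of an observation entering a bootstrap sample, here $e^c-1$, also govern the stability bounds of Soloff, Barber and Willett (2024).

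The main additional ingredients are Lemmas A.4 and A.5. The first shows that one observation changes certain posterior covariances by only about $1/N$. The second handles the nonlinear effect of integer bootstrap weights.

### 5.3 Limitations

We do not claim that the rate $N^{-1/4}$ is optimal. Theorem 2 does not cover Poisson regression, horseshoe priors, or the weak prior and unknown variance in the $D=N$ simulations of Huggins and Miller. Finally, $m(X)$ can be substantially biased for $A\theta_\circ$ in high dimensions. Theorem 1 concerns reproducibility and does not assert coverage of $A\theta_\circ$.

## Appendix A: Proofs

### A.1 Conventions and basic bounds

**Scaling.** Until the end of the proof of (3), we use the coordinate $\sqrt N(\theta-\theta_c)$, still called $\theta$, and replace $B$ by $B/N$. Then (A1) holds with $\theta_c=0$, the lower bound in (A4) is $I/L$, and
$$|\nabla V(0)|\le L\sqrt N,\qquad N^{-L-1}I\preceq\nabla^2V\preceq LI,\qquad\|\nabla^3V\|\le LN^{-1/2},$$
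$$\|\operatorname{tr}B(X_1)\|_p\le Lp^L,\qquad\big\||v|_{X_1}\big\|_p\le Lp^LN^{-1/2}|v|.\tag{5}$$
Extend the data to $3N$ i.i.d. observations, and abbreviate the subscript $X_i$ to $i$. Normalize $\phi_i(0)=0$ and put $E_i(\theta)=\eta(X_i)+|\theta|_i$. By (A1),
$$|\nabla\phi_i\cdot v|\le E_i|v|_i,\qquad|\phi_i|\le E_i^2.\tag{6}$$

**Orders of magnitude.** Constants $C$ depend only on $L$. For deterministic $a>0$, write $Y\prec a$ if $\|Y\|_p\le C(p+\log N)^Ca$ for all $p\ge2$. Equivalently, with another $C$,
$$\mathbb P\{|Y|>C(p+\log N)^Ca\}\le Ce^{-p}\quad\text{for all }p\ge2.$$
All bounds are uniform in their indices. The relation is compatible with sums, products, averages and conditional expectations. It is preserved by maxima over $3N$ terms, as one sees by using the exponent $p+\log N$.

We also use the following *resampling bound*. Suppose $Y$ is a function of at most $CN$ independent variables, and replacing any one of them by an independent copy changes $Y$ by $\prec a$. Then
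$$Y-\mathbb EY\prec a\sqrt N.\tag{7}$$
Indeed, the Doob martingale increments satisfy $d_i\prec a$, and Burkholder's inequality gives $\|\sum d_i\|_p\le p(\sum\|d_i\|_p^2)^{1/2}$. If only some of the variables are resampled, (7) holds with the conditional expectation given the others.

**Weights.** Let $\omega$ denote auxiliary randomness independent of the data, including the bootstrap indices. Call an $\omega$-measurable $w\in[0,\infty)^{3N}$ *admissible* if $\max_iw_i\prec1$ and, with probability at least $1-Ce^{-N/C}$, at least $(\gamma+1/C)N$ of its coordinates are at least one.

The bootstrap count vector $K$, padded with zeros, is admissible. Indeed, $\mathbb Ee^{K_i}\le C$, the expected number of distinct indices is at least $(\gamma+1/L)N$, and the bounded differences inequality applies to that number. Admissibility is preserved, with a new constant, by reducing one coordinate or by adding a nonnegative $\omega$-measurable vector with entries $\prec1$.

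Let $w^{(j)}$ be $w$ with its $j$th coordinate set to zero. Let $\mathcal F_j$ be generated by $\omega$ and all observations except $X_j$. The index $j$ may be $\omega$-measurable, since $X_j$ still has law $P_\circ$ given $\mathcal F_j$.

Put $U_w=V+\sum_iw_i\phi_i$ and $\Pi_w\propto e^{-U_w}$. Let $\lambda_w$ be the infimum over $\theta$ of the smallest eigenvalue of $\nabla^2U_w$. For a function $Y$ of $\theta$, the phrase "$Y\prec a$ under $\Pi_w$" refers to the joint law of $\omega$, the data and $\theta\sim\Pi_w$.

For admissible $w$,
$$\lambda_w^{-1}\prec1,\qquad\beta:=\max_i\operatorname{tr}B_i\prec1,\qquad\Lambda:=\Big\|\sum_iB_i\Big\|\prec1.\tag{8}$$
For the first bound, convexity and (A4) give $\lambda_w^{-1}\le L$ outside an event of probability $C\exp(-N^{1/C})$. On that event $\lambda_w^{-1}\le N^{L+1}$, and $N^{L+1}\exp(-N^{1/C}/p)$ is bounded by a polynomial in $p$. The second bound follows from (5).

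For the third, we follow Rudelson (1999). For even $q$, symmetrization and the noncommutative Khintchine inequality give
$$\|\Lambda\|_q\le\Big\|\sum_i\mathbb EB_i\Big\|+2\sqrt q\,\Big\{\mathbb E\operatorname{tr}\Big[\Big(\sum_iB_i^2\Big)^{q/2}\Big]\Big\}^{1/q}.$$
The first term is at most $C$ by (5). The trace is at most $3N\beta^2(\beta\Lambda)^{q/2-1}\le3N\{\beta(\beta+\Lambda)\}^{q/2}$. For $q\ge\log N$, Cauchy–Schwarz and the resulting quadratic inequality give $\|\Lambda\|_q\le C+Cq\|\beta\|_q$.

Finally, if vectors $y_i$ satisfy $|y_i\cdot v|\le c_i|v|_i$ for all $v$, then Cauchy–Schwarz gives
$$\Big|\sum_iy_i\Big|\le\Lambda^{1/2}\Big(\sum_ic_i^2\Big)^{1/2}.\tag{9}$$

### A.2 Covariance identities

Let $U$ be $C^3$, with bounded second and third derivatives and $\nabla^2U\succeq\lambda I$ for some $\lambda>0$. Write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for moments under $\pi\propto e^{-U}$. We use three standard facts (Bakry, Gentil and Ledoux, 2014, Chapters 4, 5 and 9):

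- The Poincaré inequality $\operatorname{Var}G\le\lambda^{-1}\langle|\nabla G|^2\rangle$ holds.
- Centered 1-Lipschitz functions are sub-Gaussian with variance parameter $1/\lambda$.
- The transport and logarithmic Sobolev inequalities give $W_2(\nu,\pi)^2\le\lambda^{-2}\int|\nabla\log(d\nu/d\pi)|^2d\nu$.

Let $P_t$ be the semigroup with generator $\mathcal L=\Delta-\nabla U\cdot\nabla$. Call $G$ *tame* if it is $C^1$ with a gradient of polynomial growth, and define
$$\tau_G=\int_0^\infty\nabla P_tG\,dt.$$
Throughout, $g(\theta)=u\cdot\theta$ for a deterministic unit vector $u$.

**Lemma A.1.** *For tame $G$ and $p\ge2$, with norms in $L^p(\pi)$,*
$$\|\tau_G\|_p\le\lambda^{-1}\|\nabla G\|_p,\qquad\|\tau_G\|_p\le2\lambda^{-1/2}\|G\|_p.\tag{10}$$
*The field $\tau_g$ is $C^1$ with bounded derivative, $|\tau_g|\le1/\lambda$, and*
$$\|\nabla\tau_g\|_p\le(2\lambda)^{-1}\|\nabla^3U[\tau_g,\cdot,\cdot]\|_p,\tag{11}$$
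*where matrices are measured in operator norm.*

*Suppose further that $U=U^0+f$, where $f$ is convex and $U^0$ satisfies the same hypotheses as $U$. Mark objects associated with $U^0$ by $0$, and put $r_G=\nabla f\cdot\tau_G^0$. For tame $G$ and $H$,*
$$\langle G\rangle-\langle G\rangle_0=-\langle r_G\rangle,\qquad\operatorname{Cov}(G,H)=\langle\tau_G^0\cdot\nabla H\rangle-\operatorname{Cov}(r_G,H),\tag{12}$$
$$\tau_g=\tau_g^0-\tau_{r_g}.\tag{13}$$

*Proof.* Let $\theta_t$ be the diffusion generated by $\mathcal L$. Its Jacobian $\Phi_{s,t}$ between times $s$ and $t$ solves $\partial_t\Phi_{s,t}=-\nabla^2U(\theta_t)\Phi_{s,t}$, so $\|\Phi_{s,t}\|\le e^{-\lambda(t-s)}$. Since $\nabla P_tG=\mathbb E\,\Phi_{0,t}^\top\nabla G(\theta_t)$, we obtain the first bound in (10) and $|\tau_g|\le1/\lambda$. The second bound follows by taking $L^p$ norms in the reverse local Poincaré inequality
$$|\nabla P_tG|\le\{\lambda/(e^{2\lambda t}-1)\}^{1/2}(P_tG^2)^{1/2}$$
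(Bakry, Gentil and Ledoux, 2014, Theorem 4.7.2) and integrating over $t$.

The second derivative of $\theta_t$ with respect to its starting point, in directions $v,v'$, is
$$-\int_0^t\Phi_{s,t}\nabla^3U(\theta_s)[\Phi_{0,s}v,\Phi_{0,s}v',\cdot]\,ds.$$
Take the inner product with $u$, integrate over $t$, and apply the Markov property at time $s$. This gives
$$\nabla\tau_g[v,v']=-\int_0^\infty\mathbb E\,\nabla^3U(\theta_s)[\Phi_{0,s}v,\Phi_{0,s}v',\tau_g(\theta_s)]\,ds.$$
Hence $\|\nabla\tau_g\|\le\int_0^\infty e^{-2\lambda s}P_s\|\nabla^3U[\tau_g,\cdot,\cdot]\|\,ds$, which proves boundedness and (11).

Integrating $\frac d{dt}\langle HP_tG\rangle=-\langle\nabla H\cdot\nabla P_tG\rangle$ gives
$$\operatorname{Cov}(G,H)=\langle\tau_G\cdot\nabla H\rangle\tag{14}$$
whenever $H,\nabla H\in L^2(\pi)$. The density $\rho=e^{-f}/\langle e^{-f}\rangle_0$ grows at most exponentially because $f$ is convex. We may therefore apply (14) under $\pi^0$ to $G$ and $\rho H$:
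$$\langle(G-\langle G\rangle_0)H\rangle=\langle\tau_G^0\cdot\nabla H\rangle-\langle r_GH\rangle.$$
Taking $H=1$, and then $H$ centered under $\pi$, proves (12).

The function $\Psi=\int_0^\infty(P_t^0g-\langle g\rangle_0)\,dt$ is $C^2$, with $\nabla\Psi=\tau_g^0$ and $-\mathcal L^0\Psi=g-\langle g\rangle_0$. Thus $-\mathcal L\Psi=g+r_g-\langle g\rangle_0$, where $r_g$ is tame. It follows that
$$\nabla\Psi-\nabla P_T\Psi=\int_0^T\nabla P_t(g+r_g)\,dt.$$
Since $\nabla\Psi$ is bounded, $\nabla P_T\Psi\to0$ as $T\to\infty$. This proves (13). ∎

### A.3 Removing one observation

In this subsection $w$ is admissible. We apply Lemma A.1 with $U=U_w$, $U^0=U_{w^{(j)}}$ and $f=w_j\phi_j$.

**Lemma A.2.**

*(a) $E_j\prec1$ under $\Pi_w$ and under $\Pi_{w^{(j)}}$.*

*(b) If $Y\prec a$ under $\Pi_{w^{(j)}}$, then $Y\prec a$ under $\Pi_w$.*

*(c) If $v(\theta)$ is an $\mathcal F_j$-measurable vector field with $|v|\prec a$ under $\Pi_{w^{(j)}}$, then $|v|_j\prec aN^{-1/2}$ and $\nabla f\cdot v\prec aN^{-1/2}$ under $\Pi_w$.*

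*Proof.* (a) Let $\bar\theta$ and $\bar\theta^0$ be the two posterior means. The function $|\theta-\bar\theta|_i$ is $\beta^{1/2}$-Lipschitz, and its mean square is at most $\beta/\lambda_w$ by the Poincaré inequality. Hence
$$|\theta-\bar\theta|_i\prec1\quad\text{under }\Pi_w.\tag{15}$$
Strong convexity and $\langle\nabla U_w\rangle=0$ give
$$\lambda_w|\bar\theta|\le|\nabla U_w(0)|+|\nabla U_w(\bar\theta)-\langle\nabla U_w\rangle|.$$
The likelihood contributes $\prec\sqrt N$ to each term, by (9) with $c_i=w_i\eta(X_i)$ and $c_i=w_i\langle|\theta-\bar\theta|_i\rangle$ respectively. The prior contributes at most $L\sqrt N$ to the first term. Its contribution to the second is zero if it is Gaussian, and is at most $L(D/\lambda_w)^{1/2}\prec\sqrt N$ otherwise. Therefore $|\bar\theta|\prec\sqrt N$.

The same bounds hold for $w^{(j)}$. Since $\bar\theta^0$ is $\mathcal F_j$-measurable, (5) gives $|\bar\theta^0|_j\prec1$. Hence $E_j\prec1$ under $\Pi_{w^{(j)}}$. The transport bound and (6) now give
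$$|\bar\theta-\bar\theta^0|\le\lambda_w^{-1}\langle|\nabla f|^2\rangle_0^{1/2}\le\lambda_w^{-1}w_j\beta^{1/2}\langle E_j^2\rangle_0^{1/2}\prec1.$$
Thus $|\bar\theta|_j\prec1$, and (15) completes the proof.

(b) By Jensen's inequality, $\log\rho\le\langle f\rangle_0-f$. By (a) and (6), $(\log\rho)_+\prec1$ under $\Pi_w$. For all $t,y>0$,
$$\mathbb E\,\Pi_w(|Y|>y)\le\mathbb E\,\Pi_w(\log\rho>t)+e^t\,\mathbb E\,\Pi_{w^{(j)}}(|Y|>y).$$
Choose $t=C(p+\log N)^C$ and $y=C(p+t+\log N)^Ca$. Both terms are at most $Ce^{-p}$, and $y/a$ is bounded by a polynomial in $p+\log N$.

(c) Both $v$ and $\Pi_{w^{(j)}}$ are $\mathcal F_j$-measurable. Conditioning on $\mathcal F_j$ and using (5) gives $|v|_j\prec aN^{-1/2}$ under $\Pi_{w^{(j)}}$. Now apply (b), (a) and (6). ∎

**Lemma A.3.** *Under $\Pi_w$, $\max_i|\tau_g|_i\prec N^{-1/2}$ and $\|\nabla\tau_g\|\prec N^{-1/2}$.*

*Proof.* Fix $j$. Since $|\tau_g^0|\prec1$, Lemma A.2(c) gives $|\tau_g^0|_j\prec N^{-1/2}$ and $r_g\prec N^{-1/2}$. By (13) and the second bound in (10), $|\tau_g-\tau_g^0|\prec N^{-1/2}$. Hence
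$$|\tau_g|_j\le|\tau_g^0|_j+\beta^{1/2}|\tau_g-\tau_g^0|\prec N^{-1/2}.$$
This proves the first claim. The second follows from (11), because
$$\|\nabla^3U_w[\tau_g,\cdot,\cdot]\|\le LN^{-1/2}|\tau_g|+\Lambda\max_iw_i|\tau_g|_i.\qquad∎$$

Let $\mu(w)$ be the mean of $g$ under $\Pi_w$. Its partial derivatives in $w$ are $\partial_i\mu=-\operatorname{Cov}(g,\phi_i)$.

**Lemma A.4.** *Let $g'(\theta)=u'\cdot\theta$ for a deterministic unit vector $u'$. Let $b\in\mathbb R^{3N}$ be $\mathcal F_j$-measurable, with $b_j=0$ and $|b|\prec a$. Then*
$$\mu(w)-\mu(w^{(j)})\prec N^{-1/2},\tag{16}$$
$$\operatorname{Cov}(g,g')-\operatorname{Cov}_0(g,g')\prec N^{-1},\tag{17}$$
$$b\cdot\{\nabla\mu(w)-\nabla\mu(w^{(j)})\}\prec aN^{-1}.\tag{18}$$

*Proof.* The difference in (16) is $-\langle r_g\rangle\prec N^{-1/2}$. For the other claims, normalize $b$ so that $|b|\le1$, and let $F$ be either $g'$ or $\sum_ib_i\phi_i$. Put $R=\tau_g^0\cdot\nabla F$. Both $F$ and $R$ are tame and $\mathcal F_j$-measurable.

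By (14), $\operatorname{Cov}_0(g,F)=\langle R\rangle_0$. By (12), $\operatorname{Cov}(g,F)=\langle R\rangle-\operatorname{Cov}(F,r_g)$. Applying (12) again to each of the last two terms gives the exact identity
$$\operatorname{Cov}(g,F)-\operatorname{Cov}_0(g,F)=-\langle r_R\rangle-\langle\tau_F^0\cdot\nabla r_g\rangle+\operatorname{Cov}(r_F,r_g).\tag{19}$$

We first work under $\Pi_{w^{(j)}}$. By (9) and Lemmas A.2(a) and A.3, applied to the admissible weights $w^{(j)}$,
$$|\nabla F|\le1+\Lambda^{1/2}\max_iE_i\prec1,\qquad|\nabla^2F\,\tau_g^0|\le\Lambda^{1/2}\max_i|\tau_g^0|_i\prec N^{-1/2},$$
and $\|\nabla\tau_g^0\|\prec N^{-1/2}$. Hence $|\nabla R|\prec N^{-1/2}$. The first bound in (10) yields
$$|\tau_F^0|\prec1,\qquad|\tau_R^0|\prec N^{-1/2},\qquad|(\nabla\tau_g^0)\tau_F^0|\prec N^{-1/2}.$$

These three fields are $\mathcal F_j$-measurable, so Lemma A.2(c) applies to each. Under $\Pi_w$, it gives $r_R\prec N^{-1}$, $r_F\prec N^{-1/2}$ and
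$$|\tau_F^0\cdot\nabla r_g|\le w_j|\tau_F^0|_j|\tau_g^0|_j+|\nabla f\cdot(\nabla\tau_g^0)\tau_F^0|\prec N^{-1}.$$
Since $r_g\prec N^{-1/2}$, all three terms in (19) are $\prec N^{-1}$. ∎

### A.4 Concentration of sums of squared influences

Let $\mu'$ be defined as $\mu$, with $u'$ in place of $u$. Fix a set $\mathcal J$ of $N$ indices, and let $\mathsf P$ be the projection on $\mathbb R^{\mathcal J}$ that subtracts the average coordinate. Let $w,w'$ be admissible, and let $t,t'\ge0$ be $\omega$-measurable with $t,t'\prec1$. With $e_i$ the coordinate vectors, define for $i\in\mathcal J$
$$h_i=\mu(w+te_i)-\mu(w),\qquad h_i'=\mu'(w'+t'e_i)-\mu'(w'),\qquad Q=h^\top\mathsf Ph'.$$
By (16), $h_i,h_i'\prec N^{-1/2}$.

**Lemma A.5.** *We have $Q-\mathbb E(Q\mid\omega)\prec N^{-1/4}$. If $t=t'=1$ and $w,w'$ are the count vectors of two fixed subfamilies of at most $CN$ independent random indices, then $Q-\mathbb EQ\prec N^{-1/4}$.*

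*Proof.* The bound (18) concerns derivatives at a common weight vector, whereas each $h_i$ involves a different one. We approximate the $h_i$ in blocks to remove this difficulty.

Partition $\mathcal J$ into at most $\lceil\sqrt N\rceil$ blocks of size at most $\lceil\sqrt N\rceil$. For $i$ in a block $\mathcal I$, set
$$\tilde h_i=t\int_{[0,1]^{\mathcal I}}\partial_i\mu(w+ts)\,ds=\int_{[0,1]^{\mathcal I}}\{\mu(w+ts^{(i)}+te_i)-\mu(w+ts^{(i)})\}\,ds,$$
where $s$ is padded with zeros. The second expression comes from integrating over $s_i$, and it shows that $\tilde h_i\prec N^{-1/2}$. With $w_y=w+yts^{(i)}$,
$$\tilde h_i-h_i=\int_{[0,1]^{\mathcal I}}\int_0^1ts^{(i)}\cdot\{\nabla\mu(w_y+te_i)-\nabla\mu(w_y)\}\,dy\,ds.$$
Compare both gradients with $\nabla\mu(w_y^{(i)})$, using (18) and $|ts^{(i)}|\prec N^{1/4}$. This gives $\tilde h_i-h_i\prec N^{-3/4}$. Define $\tilde h'$ in the same way and put $\tilde Q=\tilde h^\top\mathsf P\tilde h'$. Then
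$$Q-\tilde Q\prec N^{-1/4}.\tag{20}$$

Now fix $j$. For $i\in\mathcal I\setminus\{j\}$, put
$$\hat h_i=t\int_{[0,1]^{\mathcal I}}\partial_i\mu\big((w+ts)^{(j)}\big)\,ds,$$
and put $\hat h_j=0$ if $j\in\mathcal J$. The vector $\hat h$ involves neither $X_j$ nor $w_j$. By (18), $\tilde h_i-\hat h_i\prec N^{-1}$ for $i\ne j$. Hence $|\tilde h-\hat h|\prec N^{-1/2}$, and the entries of $\hat h$ are $\prec N^{-1/2}$.

Let $b\in\mathbb R^{\mathcal J}$ be $\mathcal F_j$-measurable with entries $\prec N^{-1/2}$. Its restriction to a block has norm $\prec N^{-1/4}$. Applying (18) once for each block, and treating coordinate $j$ separately, gives
$$b\cdot(\tilde h-\hat h)\prec\sqrt N\cdot N^{-1/4}\cdot N^{-1}+N^{-1}\le2N^{-3/4}.$$
The same holds for the primed vectors. Taking $b=\mathsf P\hat h'$ and $b=\mathsf P\hat h$, we find
$$\tilde Q-\hat h^\top\mathsf P\hat h'=(\mathsf P\hat h')\cdot(\tilde h-\hat h)+(\mathsf P\hat h)\cdot(\tilde h'-\hat h')+(\tilde h-\hat h)^\top\mathsf P(\tilde h'-\hat h')\prec N^{-3/4}.$$
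Thus resampling $X_j$, or changing $w_j$ and $w_j'$ admissibly, changes $\tilde Q$ by $\prec N^{-3/4}$. Resampling one random index amounts to two such changes of weights. Both claims now follow from (7) and (20). ∎

### A.5 Proofs of the main results

We use Lindeberg's replacement bound. Let $d_l\in\mathbb R^k$ be martingale increments with conditional covariances $\Gamma_l$. Let $\bar\Gamma_l\succeq0$ be deterministic, and let $G\sim\mathcal N(0,\sum_l\bar\Gamma_l)$. For a function $F$ with bounded second and third derivatives,
$$\Big|\mathbb EF\Big(\sum_ld_l\Big)-\mathbb EF(G)\Big|\le C\|\nabla^2F\|_\infty\sum_l\mathbb E\|\Gamma_l-\bar\Gamma_l\|+C\|\nabla^3F\|_\infty\sum_l\big(\mathbb E|d_l|^3+\|\bar\Gamma_l\|^{3/2}\big).\tag{21}$$
To verify it, take independent $G_l\sim\mathcal N(0,\bar\Gamma_l)$, replace $d_l$ by $G_l$ starting from the last index, and expand $F$ to second order around $\sum_{i<l}d_i+\sum_{i>l}G_i$.

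**Proof of Theorem 2.** By affine invariance, we may assume that $A$ has orthonormal rows $u_1,\dots,u_k$. Let $\boldsymbol\mu(w)$ and $\Sigma(w)$ be the mean and covariance of $A\theta$ under $\Pi_w$. Write $K=\sum_{l=1}^Me_{\iota_l}$, where the $\iota_l$ are independent and uniform on $\{1,\dots,N\}$.

*Step 1: the posterior covariance is nearly constant.* By (17), resampling one $X_j$ or one $\iota_l$ changes $\Sigma(K)$ by $\prec N^{-1}$. Hence $\Sigma(K)-S_1\prec N^{-1/2}$ by (7).

Under $\Pi_K$, integration by parts gives
$$\operatorname{Cov}(A\theta,A\nabla U_K)=I,\qquad\operatorname{Cov}(A\nabla U_K)=A\langle\nabla^2U_K\rangle A^\top\prec1.\tag{22}$$
Cauchy–Schwarz then gives $\Sigma(K)^{-1}\prec1$. Since $S_1^{-1}\preceq\mathbb E\,\Sigma(K)^{-1}$, also $S_1^{-1}\prec1$.

*Step 2: each bootstrap posterior has a nearly normal marginal.* Ledoux, Nourdin and Peccati (2015, Theorem 2.2) prove the following. Suppose a centered law on $\mathbb R^k$ has a Stein kernel within $L^2$ Hilbert–Schmidt distance $\mathsf s$ of $I$, and has Fisher information $\mathsf i$ relative to $\mathcal N(0,I)$. Then its Kullback–Leibler divergence from $\mathcal N(0,I)$ is at most
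$$\tfrac12\mathsf s^2\log(1+\mathsf i/\mathsf s^2)\le\mathsf s\sqrt{\mathsf i}.$$

Apply this to $Y=S_1^{-1/2}\{A\theta-\boldsymbol\mu(K)\}$ under $\Pi_K$. Let $g_r=u_r\cdot\theta$ and $T_{rs}=\tau_{g_r}\cdot u_s$. By (14), $\langle T\rangle=\Sigma(K)$, and the conditional mean of $S_1^{-1/2}TS_1^{-1/2}$ given $Y$ is a Stein kernel for $Y$. The Poincaré inequality and Lemma A.3 give $\langle\|T-\Sigma(K)\|^2\rangle\prec N^{-1}$. With Step 1, this shows that $\mathsf s\prec N^{-1/2}$.

The score of $Y$ is the conditional mean of $-S_1^{1/2}A\nabla U_K$ given $Y$. Thus $\mathsf i\prec1$, by (22) and $\Sigma(K)\preceq\lambda_K^{-1}I$. Pinsker's inequality yields
$$d_{\rm TV}\big(\operatorname{Law}_{\Pi_K}(A\theta),\ \mathcal N(\boldsymbol\mu(K),S_1)\big)\prec N^{-1/4}.\tag{23}$$

*Step 3: the mixture over the bootstrap is nearly normal.* Let $\mathcal H_l=\sigma(X,\iota_1,\dots,\iota_l)$. Write $\boldsymbol\mu(K)-m(X)=\sum_{l=1}^Md_l$ for the corresponding Doob decomposition, with conditional covariances $\Gamma_l$. Then $\sum_l\mathbb E\Gamma_l=S_2$.

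Fix $l$, put $w=K-e_{\iota_l}$, and let
$$H_i=\mathbb E\{\boldsymbol\mu(w+e_i)-\boldsymbol\mu(w)\mid\mathcal H_{l-1}\}.$$
Since $w$ does not involve $\iota_l$, we have $d_l=H_{\iota_l}-N^{-1}\sum_iH_i\prec N^{-1/2}$.

Let $w'$ count $\iota_1,\dots,\iota_{l-1}$ together with independent copies of $\iota_{l+1},\dots,\iota_M$. Given $\mathcal H_{l-1}$, the vectors $w$ and $w'$ are i.i.d. Therefore the $(r,s)$ entry of $\Gamma_l$ is $N^{-1}\mathbb E(Q\mid\mathcal H_{l-1})$, where $Q$ is formed with $\mathcal J=\{1,\dots,N\}$, $t=t'=1$, $u=u_r$ and $u'=u_s$. By Lemma A.5,
$$\Gamma_l-\mathbb E\Gamma_l\prec N^{-5/4}.$$

For a Borel set $\mathcal A$, let $F(x)$ be its probability under $\mathcal N(m(X)+x,S_1)$. Uniformly in $\mathcal A$, we have $\|\nabla^qF\|_\infty\le C\|S_1^{-1}\|^{q/2}\prec1$ for $q=2,3$. Apply (21) conditionally on $X$, with $\bar\Gamma_l=\mathbb E\Gamma_l$, and take the supremum over $\mathcal A$. Since $M\le LN$,
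$$d_{\rm TV}\big(\mathbb E\{\mathcal N(\boldsymbol\mu(K),S_1)\mid X\},\ \mathcal N(m(X),S_1+S_2)\big)\prec N^{-1/4}.$$
Averaging (23) over $K$ and using the triangle inequality proves (4). Markov's inequality with $p=2\log N$ and the Borel–Cantelli lemma give the remaining claims. ∎

**Proof of Theorem 1.** We may assume that $|u|=1$.

*Step 1: a variance inequality.* Put $q=\mathbb P(K_1=0)=(1-1/N)^M$. For fixed $K$, let $\mu(K)=\sum_{T\subseteq\{1,\dots,N\}}\mu_T$ be the Hoeffding decomposition in $X$. The term $\mu_T$ vanishes unless $K_i>0$ for all $i\in T$. For $T\ne\varnothing$, Cauchy–Schwarz therefore gives
$$\{\mathbb E(\mu_T\mid X)\}^2\le(1-q)\,\mathbb E(\mu_T^2\mid X).$$
The terms $\mathbb E(\mu_T\mid X)$ form the Hoeffding decomposition of $m(X)$. By orthogonality,
$$S_0\le(1-q)\operatorname{var}\mu(K)=(1-q)(S_0+S_2).$$
Consequently
$$S_0/S\le(1-q)/q\to e^c-1.\tag{24}$$

*Step 2: the sampling distribution of $m(X)$.* Let $d_n$ be the Doob increments of $m(X)$ along $X_1,\dots,X_N$, and put
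$$\zeta_n(x)=\mathbb E\{\mu(K)-\mu(K^{(n)})\mid X_{<n},\,X_n=x\}.$$
Since $\mu(K^{(n)})$ does not involve $X_n$, we have $d_n=\zeta_n(X_n)-P_\circ\zeta_n\prec N^{-1/2}$. Its conditional variance is $\Gamma_n=\operatorname{var}_{P_\circ}\zeta_n$.

Let $K'$ be an independent copy of $K$. Form $Q$ with $\mathcal J=\{2N+1,\dots,3N\}$, $u'=u$, $w=K^{(n)}$, $t=K_n$ and $t'=K_n'$. Let $w'$ place weight $K_i'$ at $i$ for $i<n$, and at $N+i$ for $n<i\le N$.

Given $X_{<n}$ and $(X_i)_{i\in\mathcal J}$, the vectors $h$ and $h'$ are independent, each with mean $(\zeta_n(X_i))_{i\in\mathcal J}$. Hence $\mathbb E(Q\mid X_{<n})=(N-1)\Gamma_n$. Because $\omega$ is independent of the data, Lemma A.5 gives
$$(N-1)(\Gamma_n-\mathbb E\Gamma_n)=\mathbb E\{Q-\mathbb E(Q\mid\omega)\mid X_{<n}\}\prec N^{-1/4}.$$

Let $X'$ be an independent dataset, and put $\Xi_N=\{m(X)-m(X')\}/\sqrt S$. Since $1/S\prec1$, applying (21) to the $2N$ increments shows that
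$$\mathbb EF(\Xi_N)-\mathbb EF\big(\sqrt{2S_0/S}\,W\big)\to0\tag{25}$$
for every smooth compactly supported $F$.

*Step 3: overlap.* By Theorem 2, the endpoints of the credible interval are $m(X)\pm\{z_{\alpha/2}+o_P(1)\}\sqrt S$. The two intervals therefore overlap exactly when $|\Xi_N|\le2z_{\alpha/2}+o_P(1)$.

By (24), every subsequence has a further subsequence along which $S_0/S$ converges. Along it, (25) shows that $\Xi_N$ converges to a centered, possibly degenerate, normal law. This law has no atoms at $\pm2z_{\alpha/2}$, which proves (2). Combining (2) and (24) gives (3).

*Step 4: sharpness.* Return to the original scale. Let $D=\lceil e^N\rceil+1$ and $\theta=(\theta_0,\dots,\theta_{D-1})$, with prior $\mathcal N(0,I/N)$. Let $X_n=(Y_n,G_n)$, where the group label $G_n$ is uniform on $\{1,\dots,D-1\}$ and, independently, $Y_n$ is uniform on $\{-\kappa,\kappa\}$. Fit the model
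$$Y_n\mid G_n,\theta\sim\mathcal N(\theta_0+\sqrt N\theta_{G_n},\ \sigma^2).$$
With $z=e_0+\sqrt Ne_G$, take $B=zz^\top/\sigma^2$, $\eta=\kappa/\sigma$, $\theta_c=0$ and $\gamma=0$. Then $\operatorname{tr}B/N\le2/\sigma^2$. For unit $v$ and $p\ge2$,
$$\|\sqrt Nv_G\|_p\le\sqrt Ne^{-N/p}\le\sqrt p.$$
Thus (A1)–(A5) hold with $M=\lceil cN\rceil$ and $L$ depending only on $c,\kappa,\sigma$.

The labels are distinct except on an event of probability at most $N^2e^{-N}$. That event is negligible in the limits below, since all relevant moments are polynomially bounded in $N$. For distinct labels, put $\xi_n=K_n/(K_n+\sigma^2)$ and $\bar\xi=N^{-1}\sum_n\xi_n$. Integrating out the group effects gives
$$\sqrt N\theta_0\mid X^*\sim\mathcal N\bigg(\frac{N^{-1/2}\sum_n\xi_nY_n}{1+\bar\xi},\ \frac1{1+\bar\xi}\bigg).$$

Let $b_r=\mathbb E[\{R/(R+\sigma^2)\}^r]$ for $R\sim\operatorname{Poisson}(c)$. Then $\mathbb E\xi_1^r\to b_r$, and $\bar\xi\to b_1$ in probability by the bounded differences inequality. For the functional $\sqrt N\theta_0$, it follows that
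$$S_0\to\frac{\kappa^2b_1^2}{(1+b_1)^2},\qquad S_0+S_2\to\frac{\kappa^2b_2}{(1+b_1)^2},\qquad S_1\to\frac1{1+b_1}.$$
Hence
$$S/S_0\to\{b_2-b_1^2+(1+b_1)/\kappa^2\}/b_1^2.$$
As $\sigma\to0$ and $\kappa\to\infty$, both $b_1$ and $b_2$ tend to $1-e^{-c}$, and this ratio tends to $1/(e^c-1)$. Sharpness now follows from (2). ∎

**Proof of Corollary 3.** Take $\theta_c=0$, let $B$ be a sufficiently large constant multiple of $zz^\top$, and let $\eta=|\psi'(y,0)|$. Minkowski's inequality gives $\||Z_1|^2/D\|_p\le Cp^C$.

Fix $\varepsilon>0$ depending only on $L_0$. If $D\ge\varepsilon N$, replace $\theta$ by $\sqrt{D/N}\,\theta$ and $z$ by $\sqrt{N/D}\,z$. The prior precision becomes $N/\sigma_0^2$, and (A1)–(A5) hold with $\gamma=0$. This proves the first case and reduces the second to $D<\varepsilon N$.

For $D<\varepsilon N$, keep the original scale and take $\gamma=(1-e^{-1/L_0})/2$. Only (A4) needs proof. Oliveira (2016, Theorem 1.1) shows that if $\|v^\top Z_1\|_4^2\le h\|v^\top Z_1\|_2^2$ for all $v$, then with probability at least $1-\delta$,
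$$\frac1n\sum_{i\le n}Z_iZ_i^\top\succeq\bigg(1-C_0h\sqrt{\frac{D+2\log(2/\delta)}n}\bigg)\mathbb EZ_1Z_1^\top,$$
where $C_0$ is absolute. Our hypotheses bound $h$ in terms of $L_0$. Taking $n=\lfloor\gamma N\rfloor$, $\delta=e^{-\varepsilon N}$ and $\varepsilon$ small gives (A4) for large $N$. Enlarging $L$ covers the remaining $N$. ∎

**Proof of Corollary 4.** Choose a smooth $\chi:[0,\infty)\to[0,\infty)$ that vanishes on $[0,1/L]$, with $0\le\chi''\le1$ everywhere and $\chi''=1$ on $[3/(2L),\infty)$. The function $\chi(|\theta-\theta_c|)$ is convex, and its second and third derivatives are bounded independently of $D$. At radius $r$, the eigenvalues of its Hessian are $\chi''(r)$ and $\chi'(r)/r$. Both are at least $1/4$ when $r\ge2/L$.

The modified prior potential $V+N\chi(|\theta-\theta_c|)$ therefore satisfies (A1)–(A5) with a larger constant depending only on $L$. Theorem 2 supplies $\tilde m$, $\tilde S$ and $\tilde\delta_N$.

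On the ball $|\theta-\theta_c|\le1/L$, each modified bootstrap posterior has density at least one relative to the original. Their total variation distance is thus at most the original posterior mass outside the ball. Averaging over the bootstrap completes the proof. ∎

**Proof of Theorem 5.** Necessity is immediate, because the normal approximation concentrates at $\theta_\circ$. For sufficiency, let $\mathbb P_N$ and $\mathbb P^*$ be the empirical distributions of $X$ and $X^*$. Put
$$\mathbb G=\sqrt M(\mathbb P^*-P_\circ),\qquad f_h=\sqrt M(\ell_{\theta_\circ+h/\sqrt M}-\ell_{\theta_\circ}).$$
The bootstrap log-likelihood ratio is $R_N(h)=\mathbb Gf_h+\sqrt MP_\circ f_h$.

For any $f$, we have $\mathbb E(\mathbb Gf)^2\le(1+M/N)P_\circ f^2$. By dominated convergence, $f_h\to h^\top\dot\ell_\circ$ in $L^2(P_\circ)$, and assumption 3 then gives $P_\circ\dot\ell_\circ=0$. Hence, for each $h$,
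$$R_N(h)-\tilde R_N(h)\to0\ \text{ in probability},\qquad\tilde R_N(h)=h^\top\mathbb G\dot\ell_\circ-\tfrac12h^\top J_\circ h.\tag{26}$$

Choose $r>0$ so small that the Lipschitz bound holds and the prior density $\pi_0$ is bounded on $|\theta-\theta_\circ|\le r$. Decrease $r$ so that $\sqrt MP_\circ f_h\le-\kappa|h|^2$ on $|h|\le r\sqrt M$, for some $\kappa>0$.

For an i.i.d. sample from any law $P$, the expected supremum of the absolute empirical process over $\{\ell_\theta-\ell_{\theta_\circ}:|\theta-\theta_\circ|\le\delta\}$ is at most $C_D\delta(Pm_\circ^2)^{1/2}$ when $\delta\le r$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Apply this to $\mathbb P_N-P_\circ$, and conditionally to $\mathbb P^*-\mathbb P_N$. We obtain $\mathbb E\sup_{|h|\le a}|\mathbb Gf_h|\le C'a$ for $a\le r\sqrt M$, with $C'$ independent of $N$. Summing over dyadic values of $a$ shows that
$$T_N=|\mathbb G\dot\ell_\circ|+\sup_{|h|\le r\sqrt M}\frac{|\mathbb Gf_h|}{(1+|h|)^{3/2}}$$
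has bounded expectation.

On $\{T_N\le t\}$, the two functions
$$e^{R_N(h)}\frac{\pi_0(\theta_\circ+h/\sqrt M)}{\pi_0(\theta_\circ)}\mathbf 1\{|h|\le r\sqrt M\}\qquad\text{and}\qquad e^{\tilde R_N(h)}$$
are dominated by an integrable function that does not depend on $N$. By (26), Fubini's theorem and dominated convergence, followed by $t\to\infty$, their $L^1$ distance tends to zero in probability.

The integral of $e^{\tilde R_N}$ is bounded away from zero, so the same holds after normalization. By consistency, the bootstrap posterior mass outside the ball of radius $r$ tends to zero in probability. The bootstrap posterior of $h$ is therefore within $o_P(1)$ of $\mathcal N(J_\circ^{-1}\mathbb G\dot\ell_\circ,J_\circ^{-1})$ in total variation. Since this distance is bounded, it remains $o_P(1)$ after averaging over the bootstrap.

Finally,
$$J_\circ^{-1}\mathbb G\dot\ell_\circ=\sqrt{M/N}\,\Delta_N+J_\circ^{-1}\sqrt M(\mathbb P^*-\mathbb P_N)\dot\ell_\circ.$$
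The bootstrap central limit theorem requires only a second moment and $M,N\to\infty$ (Bickel and Freedman, 1981, Section 2). It shows that the conditional law of the last term converges almost surely to $\mathcal N(0,J_\circ^{-1}I_\circ J_\circ^{-1})$. After convolution with $\mathcal N(0,J_\circ^{-1})$, the densities converge pointwise. Scheffé's lemma gives convergence in total variation. ∎
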